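# Acceleration without waiting for slow agents: the minimax rate of each time-varying network for non-smooth finite-sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ agents minimizes an average of smooth convex local losses plus a common non-smooth regularizer. This paper determines, up to powers of $\log m$, the best accuracy that a given agent can guarantee at a given time on a given sequence of directed graphs. No connectivity assumption is made. The answer is $LR^2/\nu^2$, where $L$ is the local smoothness constant, $R$ bounds the distance to a solution, and $\nu$ is an explicit logical clock of the network. One deterministic accelerated proximal algorithm attains this rate on all networks without knowing them. The lower bound holds even for algorithms that know the network in advance. Consequently, the accelerated rate is governed by the root-mean-square delay rather than the largest delay. Methods that complete a network-wide exchange at every step can be slower than necessary by a factor of nearly $\sqrt m$.

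## I. Introduction

Regularized learning problems are often solved by agents that keep their own data and communicate over unreliable links. Some agents then respond quickly, while others fall silent for long and unpredictable periods. The basic question is how much optimization such a network permits.

Jiang, Zeng, Sun, Chen and Xie [1] proposed the algorithm DPG-RR for this setting. Each epoch consists of a reshuffled local pass, a multi-step consensus mapping and one proximal step. They assume doubly stochastic weights and a uniform bound $B$ on the time that information needs to reach all agents. Their analysis treats the method as an inexact centralized one, so the consensus mapping has to involve the whole network in every epoch. This paper asks whether that is necessary, and what should replace $B$.

Optimal decentralized methods are known in a worst-case sense for fixed networks [2] and for time-varying networks [3], [4]. Recent work treats slowly varying graphs [5] and row-stochastic digraphs [6]. These guarantees use a uniform mixing parameter, and the matching lower bounds exhibit one bad network for each value of it. A lower bound proportional to the diameter holds on every fixed graph [2]. However, it places the whole objective at two agents, whose smoothness constants are then of order $m$ times that of the average. It therefore does not settle the usual problem class, also used in [1], in which every local loss obeys the same smoothness bound.

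For heterogeneous losses with delays, known rates depend on the largest delay [7] or on the number of periods in which every agent responds [8]. Average inactivity appears in the leading stochastic term of the non-accelerated method of [9]. Accelerated gradient sliding [10] queries a smoother summand less often, but the splitting and the schedule are prescribed. The multi-timescale method of [11] also uses prescribed rates. The graph oracle model of [12] allows general dependency graphs, but all its queries concern a common objective. To our knowledge, no earlier result gives the optimal rate for an arbitrary given network in the usual problem class, even when the graph is fixed.

The results are as follows.

- We define a clock $\nu$ that every agent can compute from the messages it receives. We give an algorithm with error $O(LR^2\log m/\nu^2)$ on every network. It uses one proximal step and at most one local pass per clock unit. Its main device is a proximal term anchored at many past iterates with inverse-square weights, which absorbs late gradients at all time scales.
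- For every network, agent and time, we prove the lower bound $\Omega(LR^2/(\nu^2\log^2m))$. It allows arbitrary messages, any fixed number of local queries per round, and advance knowledge of the network.
- We evaluate the clock in two settings. Under arbitrary participation, the root-mean-square delay replaces the largest delay. On every fixed connected graph, the round complexity is $D+D_2\sqrt{LR^2/\varepsilon}$ up to powers of $\log m$. Here $D$ is the diameter and $D_2$ is the root-mean-square distance.

Section II fixes notation. Section III presents the model, the algorithm and the theorems, which are proved in Section IV. Section V treats examples and Section VI concludes. Supporting proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Notations

We write $[m]=\{1,\dots,m\}$ and $H_m=\sum_{k=1}^m1/k$. The norm is Euclidean, and $\mathbf 1\{\cdot\}$ is an indicator. A convex function $g$ on $\mathbb R^d$ with $L$-Lipschitz gradient satisfies [13, Thm. 2.1.5]

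$$g(x')\ge g(x)+\langle\nabla g(x),x'-x\rangle+\frac1{2L}\|\nabla g(x')-\nabla g(x)\|^2.\tag{1}$$

### B. Proximal Operator

For a closed proper convex function $\psi$ and $\alpha>0$, let

$$\operatorname{prox}_{\alpha,\psi}(v)=\operatorname{argmin}_z\Big\{\psi(z)+\frac1{2\alpha}\|z-v\|^2\Big\}.$$

This map is nonexpansive. The point $z=\operatorname{prox}_{\alpha,\psi}(v)$ satisfies

$$\alpha\big(\psi(z)-\psi(u)\big)\le\langle v-z,z-u\rangle\quad\text{for all }u.\tag{2}$$

## III. Problem Description and Algorithm Design

We consider $m\ge2$ agents and the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+\phi(x),\qquad f=\frac1m\sum_{j=1}^mf_j,\qquad f_j=\sum_{i=1}^nf_{j,i}.\tag{3}$$

Only agent $j$ can query values and gradients of the functions $f_{j,i}$.

**Assumption 3.1.**

(a) Each $f_j$ is convex and has an $L$-Lipschitz gradient.

(b) The function $\phi$ is closed, proper and convex.

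(c) The minimum $F_*$ is attained at a point $x_*$ with $\|x_*\|\le R$.

Each agent knows $m$, $L$, $R$, $\phi$ and its own index.

The network is an arbitrary sequence of directed graphs $\mathcal G(1),\mathcal G(2),\dots$ on $[m]$. An *event* is a pair $(j,t)$ with $j\in[m]$ and $t\ge0$. At this event, agent $j$ receives the messages of round $t$, makes local queries, and prepares an output and its next message. No message arrives at $t=0$.

Write $(i,t-1)\prec(j,t)$ if $i=j$ or if $\mathcal G(t)$ has an edge from $i$ to $j$, and extend $\prec$ transitively. Actions at an event $e$ can depend only on oracle answers at events $e'\preceq e$. As in the black-box models of [2], [4], we count communication rounds and do not restrict message size. Agents may therefore forward their whole histories.

**Definition 3.1 (clock).** The integers $\nu(e)$ are defined by induction on time. Let $\nu_i(e)$ be the largest value of $\nu$ at an event $e'\prec e$ of agent $i$, or $-\infty$ if there is no such event. Then $\nu(e)$ is the largest integer $s\ge1$ such that

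$$\#\{i:\nu_i(e)<s-\tau\}<\frac m{4\tau^2}\qquad\text{for every integer }\tau\ge1.\tag{4}$$

If there is no such $s$, then $\nu(e)=0$.

Thus a fraction of order $\tau^{-2}$ of the agents may lag by $\tau$ units, simultaneously for all $\tau$. The clock depends only on the network and is nondecreasing along $\prec$. Moreover, $\nu(e)\ge1$ exactly when every agent has an event preceding $e$.

The algorithm runs in *stages* $s=0,1,\dots$. Let $e(j,s)$ be the first event of agent $j$ with clock at least $s$. At this event the agent computes its *state* $[j,s]$. If its clock jumps, it computes the intervening states in order. By (4), for $1\le\tau\le s$,

$$e(i,s-\tau)\prec e(j,s)\quad\text{for all but fewer than }\frac m{4\tau^2}\text{ agents }i.\tag{5}$$

In particular, the set

$$\mathcal N(j,s)=\{i:e(i,s-1)\prec e(j,s)\}$$

has more than $3m/4$ members.

Agent $i$ evaluates its gradient only at its *report stages* $0=c_{i,0}<c_{i,1}<\cdots$. The stage $c_{i,k+1}$ is the least $s>c_{i,k}$ such that

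$$e(i,c_{i,k})\preceq e(j,s-1)\quad\text{for at least }m/4\text{ agents }j\in\mathcal N(i,s).\tag{6}$$

In words, the agent waits until its previous report has been widely received. Let $x^{i,s}$ denote its estimate at stage $s$. For $k\ge1$, the *increment* $\iota=(i,k)$ has value, base and span

$$\Delta_\iota=\nabla f_i(x^{i,c_{i,k}})-\nabla f_i(x^{i,c_{i,k-1}}),\qquad b_\iota=c_{i,k-1},\qquad w_\iota=c_{i,k+1}-c_{i,k-1}.$$

The span is used only in the analysis. The state $[j,s]$ *knows* $\iota$ if $c_{i,k}<s$ and $e(i,c_{i,k})\preceq e(j,s)$.

The parameters are

$$\gamma=\frac{10^{-8}}L,\qquad a_s=\gamma s,\qquad A_s=\sum_{r=1}^sa_r,\qquad M=8\lceil\sqrt m\rceil,\qquad W=\sum_{l=1}^M\frac1{l^2}\in[1,2).$$

Numerical constants are not optimized. Let $\psi$ equal $\phi$ on the ball $\{\|x\|\le R\}$ and $+\infty$ outside it.

An increment with base $b$ should ideally have weight $a_r$ at every stage $r>b$. If it first becomes known at stage $\rho\ge b+2$, it has missed $\tau=\rho-b-1$ stages. The missing weight is repaid evenly over a later window of the same length:

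$$\kappa_{b,\rho}(r)=a_r\mathbf 1\{r\ge\rho\}+\frac{A_{b+\tau}-A_b}{\tau}\,\mathbf 1\{b+2\tau<r\le b+3\tau\}.\tag{7}$$

The state $[j,s]$ consists of iterates $(z_r^{j,s})_{r\le s}$ and planned gradient corrections $(h_r^{j,s})_{r\ge1}$.

**Algorithm 1 (for agent $j$).**

*(S.1) Initialization.* Set $x^{j,0}=0$ and set all entries of $[j,0]$ to zero. Report $\nabla f_j(0)$.

*(S.2) Stage $s\ge1$, performed at $e(j,s)$.*

1. Set $z_r^{j,s}$ for $r<s$, and $h_r^{j,s}$ for $r\ge1$, to the averages of the corresponding entries of the states $[i,s-1]$, $i\in\mathcal N(j,s)$.
2. For each increment $\iota$ known to $[j,s]$, let $\omega_\iota$ be the fraction of these states that do not know $\iota$. Add $\omega_\iota\kappa_{b_\iota,s}(r)\Delta_\iota/m$ to $h_r^{j,s}$ for every $r$.
3. Compute
$$v^{j,s}=\frac1W\Big(\sum_{l=1}^M\frac{z^{j,s}_{s-l}}{l^2}-a_s\nabla f(0)-h_s^{j,s}\Big),\qquad z_s^{j,s}=\operatorname{prox}_{a_s/W,\psi}(v^{j,s}).\tag{8}$$
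4. Set $x^{j,s}=A_s^{-1}\sum_{r=1}^sa_rz_r^{j,s}$. If $s$ is a report stage, evaluate and report $\nabla f_j(x^{j,s})$.

*(S.3) Output.* At time $T$, output $x^{j,\nu(j,T)}$.

The vector $\nabla f(0)$ in (8) is available because an agent with positive clock has received all initial reports.

**Remark 3.1.** The order $\prec$ is Lamport's [14]. Advancing after hearing from a quorum and averaging its values are standard ideas in asynchronous approximate agreement [15]. The telescoping of each local loss in Appendix C is related to the analysis of gradient extrapolation in [16]. The ingredients introduced here are the all-scales condition (4), the repayment rule (7) and the inverse-square anchors in (8).

**Theorem 3.1.** *Let Assumption 3.1 hold. On every network, for every event $(j,T)$ with $\nu(j,T)\ge1$, the output $\hat x$ of Algorithm 1 satisfies*

$$F(\hat x)-F_*\le 2\cdot10^8\,\frac{LR^2\log_2M}{\nu(j,T)^2}.$$

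**Theorem 3.2.** *Fix a network, an event $(j,T)$ and $L,R>0$. Consider any deterministic algorithm that makes at most $q$ queries per event, in dimension $d\ge(q+1)m(T+1)+2$. The algorithm may depend on the whole network. There is an instance satisfying Assumption 3.1, with $\phi=0$, on which its output $\hat x$ at $(j,T)$ satisfies*

$$F(\hat x)-F_*\ge\frac{LR^2}{48\max\{1,\,22H_m\nu(j,T)\}^2}.$$

*The same bound holds for every run of a randomized algorithm whose queries and outputs are linear combinations of the gradients available to the agent.*

**Remark 3.2.** The last class includes DPG-RR started at zero, and the usual gradient tracking and variance-reduced methods. Hence, on a given network, neither reshuffling nor additional local passes let such methods improve on Algorithm 1 by more than a factor $O(\log^3m)$ in worst-case error. The hard instance is chosen after the network. Theorem 3.2 does not address expected errors over random schedules drawn after the instance is fixed.

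## IV. Theoretical Analysis

The argument has three parts.

(a) We show that increments with a long span are rare.

(b) We pass to one averaged trajectory and absorb its delay error into a negative term produced by the anchors.

(c) For the lower bound, we cut the past of an event into layers that avoid many agents, and we place a weighted chain on those agents.

In Subsections A–D, fix $(j,T)$ with $S=\nu(j,T)\ge1$, and let $\hat x=x^{j,S}$. Replacing all graphs after round $T$ by complete graphs does not change $\hat x$. After this replacement all clocks tend to infinity, so all states exist.

### A. Frequency of long spans

**Lemma 4.1.** *Let $K=450$.*

*(a) Every state of stage at least $b_\iota+w_\iota$ knows $\iota$.*

*(b) Every agent has infinitely many report stages, and $2\le w_\iota\le2\lceil\sqrt m\rceil+2$.*

*(c) If $I$ consists of $l\ge1$ consecutive integers, then at most $Km/l^2$ increments have $b_\iota\in I$ and $w_\iota\ge l$.*

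*Proof.* See Appendix A. ∎

### B. Transformation to an averaged trajectory

From now on, sums over $\iota$ range over the increments with $b_\iota<S$. The last such increment $(i,k)$ of each agent has $c_{i,k}\ge S$, so no state of stage at most $S$ knows it. For the analysis we redefine its value as

$$\Delta_\iota=\nabla f_i(\hat x)-\nabla f_i(x^{i,b_\iota}).$$

Draw a random path backwards. Let $j_S=j$, and let $j_{s-1}$ be uniform on $\mathcal N(j_s,s)$. Expectations below refer only to this path. Let $\rho_\iota$ be the least $s\le S$ for which $[j_s,s]$ knows $\iota$, or $S+1$ if there is none. By the definition of knowledge and Lemma 4.1(a),

$$b_\iota+2\le\rho_\iota\le b_\iota+w_\iota.\tag{9}$$

Put $\bar z_r=z_r^{j,S}$. Knowledge is monotone along the path. Hence, if $[j_s,s]$ knows $\iota$, the fraction $\omega_\iota$ in step 2 is the conditional probability that $\rho_\iota=s$, given $j_s$. Induction on steps 1 and 2 gives, for $r\le s\le S$,

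$$\mathbb E z_r^{j_s,s}=\bar z_r,\qquad \bar h_s:=\mathbb Eh_s^{j_s,s}=\frac1m\,\mathbb E\sum_\iota\kappa_{b_\iota,\rho_\iota}(s)\Delta_\iota.\tag{10}$$

Let $y_r=\bar z_r-x_*$ for $1\le r\le S$, and let $y_r=0$ for $r>S$. With $\bar a_\iota=\gamma(b_\iota+3w_\iota)$, define

$$\mathcal E=\sum_{r\ge1}\sum_{l=1}^M\frac{\|y_{r+l}-y_r\|^2}{l^2},\qquad P=\frac1m\sum_\iota A_{b_\iota}\|\Delta_\iota\|^2,\qquad Q=\frac1m\sum_\iota\bar a_\iota^2\|\Delta_\iota\|^2.$$

The first proposition bounds the disagreement between agents.

**Proposition 4.1.** *There are numbers $\delta_s\ge0$ with $\sum_{s=1}^S\delta_s^2\le324KQ$ such that, for all agents $i,i'$ and $1\le r\le s\le S$,*

$$\|v^{i,s}-v^{i',s}\|\le\delta_s,\qquad\|z_r^{i,s}-z_r^{i',s}\|\le3^{r-s}\delta_r.$$

*Proof.* See Appendix B. ∎

**Proposition 4.2.** *Define the delay error*

$$\mathcal D=\sum_{r=1}^S\Big\langle\frac{a_r}m\sum_{\iota:\,b_\iota<r}\Delta_\iota-\bar h_r,\ y_r\Big\rangle.$$

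*Then*

$$A_S\big(F(\hat x)-F_*\big)\le\frac{H_MR^2}2-\frac{\mathcal E}2-\frac P{4L}+\sum_{s=1}^S\delta_s^2+\mathcal D.$$

*Proof.* See Appendix C. ∎

### C. Bound on the delay error

The next lemma matches the inverse-square count in Lemma 4.1 with the inverse-square weights in $\mathcal E$.

**Lemma 4.2.** $\mathcal D\le\mathcal E/2+14KQ$.

*Proof.* Fix a path. Put $\tau_\iota=\rho_\iota-b_\iota-1$, and let $\Pi_\iota$ be the set of the $\tau_\iota^2$ pairs $(r,r')$ with

$$b_\iota<r\le b_\iota+\tau_\iota,\qquad b_\iota+2\tau_\iota<r'\le b_\iota+3\tau_\iota.$$

By (7), (10) and the convention $y_r=0$ for $r>S$, the quantity $\mathcal D$ is the expectation of

$$\frac1m\sum_\iota\frac1{\tau_\iota}\sum_{(r,r')\in\Pi_\iota}a_r\langle\Delta_\iota,y_r-y_{r'}\rangle.$$

Here $a_r\le\bar a_\iota$. Two applications of the Cauchy–Schwarz inequality bound this expression by

$$\sqrt Q\,\Big(\frac1m\sum_\iota\sum_{(r,r')\in\Pi_\iota}\|y_r-y_{r'}\|^2\Big)^{1/2}.\tag{11}$$

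Suppose $(r,r+l)\in\Pi_\iota$. Then $\tau_\iota<l<3\tau_\iota$, and $\tau_\iota<w_\iota$ by (9). It follows that

$$r-l<b_\iota<r,\qquad w_\iota\ge\lceil l/3\rceil,\qquad l\le6\lceil\sqrt m\rceil+2\le M.$$

Three intervals of $\lceil l/3\rceil$ integers cover the possible bases. By Lemma 4.1(c), the pair $(r,r+l)$ belongs to at most $27Km/l^2$ of the sets $\Pi_\iota$. Thus (11) is at most $\sqrt{27KQ\mathcal E}\le\mathcal E/2+14KQ$ on every path. ∎

### D. Proof of Theorem 3.1

Propositions 4.1 and 4.2 and Lemma 4.2 give

$$A_S\big(F(\hat x)-F_*\big)\le\frac{H_MR^2}2+338KQ-\frac P{4L}.\tag{12}$$

If $w_\iota\le b_\iota$, then $\bar a_\iota^2\le16\gamma^2b_\iota^2\le32\gamma A_{b_\iota}$.

Group the remaining increments according to $w_\iota\in[l,2l)$, with $l=2,4,8,\dots$. At most $\log_2M$ groups are nonempty. Within a group, $0\le b_\iota<2l$ and $\bar a_\iota\le8\gamma l$. By Lemma 4.1(c), the group has at most $2Km/l^2$ members. All estimates lie in the ball of radius $R$, so $\|\Delta_\iota\|\le2LR$. Therefore

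$$Q\le32\gamma P+512K\gamma^2L^2R^2\log_2M.$$

For $K=450$ and $\gamma L=10^{-8}$, we have

$$338\cdot32K\gamma\le\frac1{4L},\qquad338\cdot512K^2\gamma^2L^2\le\frac12.$$

Also $H_M\le\log_2M$, because $M\ge16$. The right-hand side of (12) is thus at most $R^2\log_2M$. Dividing by $A_S\ge\gamma S^2/2$ proves the theorem. ∎

### E. Proof of Theorem 3.2

A *cut* is a finite set of events that contains all predecessors of its members. An example is $\mathcal C(e)=\{e':e'\preceq e\}$. A set of events *avoids* a set $J$ of agents if it contains no event of any agent in $J$.

A *layering* of a cut $C$ consists of cuts $C_0\subseteq\dots\subseteq C_N=C$ and nonempty sets $J_0,\dots,J_N$ of agents. We require that $C_0$ avoids $J_0$, and that $C_k\setminus C_{k-1}$ avoids $J_k$ for $k\ge1$. The cost of the layering is

$$\sum_{k=1}^N\sqrt{m/|J_k|}.$$

Let $\operatorname{cost}(C)$ be the least cost of a layering of $C$. Intersecting a layering with a smaller cut shows that this function is monotone. For cuts $C'\subseteq C$ and a nonempty set $J$,

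$$\operatorname{cost}(C)\le\operatorname{cost}(C')+\sqrt{m/|J|}\qquad\text{if }C\setminus C'\text{ avoids }J.\tag{13}$$

**Proposition 4.3.** *Every event $e$ satisfies $\operatorname{cost}(\mathcal C(e))\le22H_m\nu(e)$.*

*Proof.* See Appendix D. ∎

The hard instance is a weighted version of Nesterov's chain [13]. Dividing such a chain among agents goes back to [17] and [2].

*The instance.* Put $\Lambda=\max\{1,22H_m\nu(j,T)\}$, and take a layering of $\mathcal C((j,T))$ with cost at most $\Lambda$. After deleting empty layers with $k\ge1$, we have $N\le m(T+1)$. Define

$$\sigma_0=0,\qquad\sigma_k=\sqrt{m/|J_k|}\quad(1\le k\le N),\qquad\sigma_{N+1}=\Lambda.$$

For orthonormal vectors $u_0,\dots,u_N$ to be chosen, let $\xi_k(x)=\langle u_k,x\rangle/\sqrt{\sigma_k+\sigma_{k+1}}$ for $k\le N$, and let $\xi_{N+1}=0$. With $\zeta=R/\sqrt{12\Lambda^3}$, give agent $i$ the function

$$f_i=\frac L2\Big[-\frac{\zeta m}{|J_0|}\mathbf 1\{i\in J_0\}\,\xi_0+\sum_{k=1}^N\mathbf 1\{i\in J_k\}\frac{\sigma_k}2(\xi_{k-1}-\xi_k)^2+\frac{\xi_N^2}{2\Lambda}\Big].\tag{14}$$

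Each of its $n$ components is $f_i/n$. The function $f_i$ is convex. Since $\Lambda\ge1$,

$$\langle x,\nabla^2f_i\,x\rangle\le L\sum_{k=0}^N(\sigma_k+\sigma_{k+1})\xi_k(x)^2\le L\|x\|^2.$$

Averaging (14) and completing squares gives

$$f(x)-F_*=\frac L4\sum_{k=1}^{N+1}\frac{(\xi_{k-1}-\xi_k-\zeta\sigma_k)^2}{\sigma_k}.\tag{15}$$

The minimizer in the span of the $u_k$ has $0\le\xi_k\le2\zeta\Lambda$. Since $\sum_{k=0}^N(\sigma_k+\sigma_{k+1})\le3\Lambda$, its squared norm is at most $12\zeta^2\Lambda^3=R^2$. So Assumption 3.1 holds.

*Choice of the vectors.* Put $C_{-1}=\emptyset$. For $k=0,\dots,N$, simulate the events of $C_k\setminus C_{k-1}$ in time order. This is possible because $C_k$ is a cut. Answer their queries using (14) with every term involving one of $u_k,\dots,u_N$ deleted. Then choose the unit vector $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to all queries made so far. Choose $u_N$ orthogonal to the output $\hat x$ as well. The assumed dimension permits these choices.

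The simulated answers are correct for the final instance. Indeed, a query in $C_k\setminus C_{k-1}$ is orthogonal to $u_k,\dots,u_N$, and the querying agent is not in $J_k$. Every deleted term owned by that agent is therefore a quadratic form in $\xi_k,\dots,\xi_N$. Its value and gradient vanish at the query.

For algorithms that use linear combinations of gradients, fix any orthonormal vectors in advance. The same observation shows by induction that all queries, gradients and outputs in $C_k$ lie in the span of $u_0,\dots,u_{k-1}$.

In both cases $\xi_N(\hat x)=0$. The last term of (15) gives

$$F(\hat x)-F_*\ge\frac{L\zeta^2\Lambda}4=\frac{LR^2}{48\Lambda^2}.\qquad∎$$

## V. Examples

This section evaluates the clock analytically. No numerical experiments are reported.

*(1) Time-varying networks.* Suppose first that $(i,t)\prec(j,t+B)$ for all $i,j,t$, which expresses the bounded transmission time assumed in [1]. Induction in (4) gives $\nu(j,T)\ge\lfloor T/B\rfloor$. The error after $T\ge B$ rounds is then $O(B^2LR^2\log m/T^2)$.

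The clock can run much faster than this. Fix an agent $j$, such as a server. Let $t'$ be the latest time for which $(j,t')\preceq e\prec(j,t)$ for some event $e$ of agent $i$, with $t'=0$ if there is none. Call $\alpha_i(t)=t-t'$ the *delay* of agent $i$.

**Corollary 5.1.** *Suppose that agent $j$ has heard from every agent by time $t_0\ge1$, and that $\frac1m\sum_i\alpha_i(t)^2\le\bar\alpha^2$ for all $t\ge t_0$. Then its output in Algorithm 1 has error at most $\varepsilon$ after*

$$t_0+O\Big(\bar\alpha\sqrt{LR^2\log m/\varepsilon}\Big)$$

*rounds. Neither $t_0$ nor $\bar\alpha$ needs to be known.*

*Proof.* Put $\lambda=\lceil2\bar\alpha\rceil$ and $T_s=t_0+\lambda(s-1)$, and note that $\bar\alpha\ge1$. We prove $\nu(j,T_s)\ge s$ by induction. Condition (4) holds for $\tau\ge s$ because all agents have been heard from.

Let $\tau<s$. An agent with $\alpha_i(T_s)\le\lambda\tau$ satisfies $\nu_i(j,T_s)\ge\nu(j,T_{s-\tau})\ge s-\tau$. By Markov's inequality, fewer than $m/(4\tau^2)$ agents have a larger delay. This proves (4), and Theorem 3.1 applies. ∎

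For example, take a star in which one link is present only every $\lfloor\sqrt m\rfloor$ rounds and the others are always present. At the center, $\bar\alpha^2\le8$, so the error is $O(LR^2\log m/T^2)$ for $T\ge2\sqrt m$.

Compare a method that collects the full gradient at one point before choosing the next. It makes $O(T/\sqrt m)$ steps, so its worst-case error is $\Omega(mLR^2/T^2)$ by the classical first-order bound [13, Thm. 2.1.7]. This holds even if each exchange is exact and as fast as the network allows. For one known slow agent, such a saving is the gradient sliding effect [10]. Corollary 5.1 obtains it when the slow agents and their delays change arbitrarily.

*(2) Time-invariant networks.* For a connected undirected graph, let $D$ be the diameter and let

$$D_2^2=\frac1{m^2}\sum_{i,j}\operatorname{dist}(i,j)^2.$$

**Corollary 5.2.** *Let $0<\varepsilon<LR^2/48$. Let $T_\varepsilon$ be the least number of rounds in which a deterministic algorithm, with a query bound independent of $d$, can guarantee error $\varepsilon$ at all agents in all dimensions. There are absolute constants $c,C>0$ such that, on every such graph,*

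$$c\Big(D+\frac{D_2}{\log^{3/2}m}\sqrt{\frac{LR^2}\varepsilon}\Big)\le T_\varepsilon\le C\Big(D+D_2\sqrt{\frac{LR^2\log m}\varepsilon}\Big).$$

*Proof.* See Appendix E. ∎

The diameter is thus paid only once. For a clique with an attached path of about $m^{1/3}$ agents, $D$ is of order $m^{1/3}$ while $D_2=O(1)$.

## VI. Conclusion

The clock $\nu$ determines the attainable accuracy for problem (3) on each individual network, up to a factor $O(\log^3m)$ that is independent of the time horizon. A single algorithm attains this accuracy without any mixing or connectivity parameter. The algorithm forwards histories, and no claim is made about bandwidth. It remains open to obtain the same guarantee with short messages and to close the logarithmic gap.

## VII. Appendix

### A. Proof of Lemma 4.1

(a) Let $\iota=(i,k)$ and $s=c_{i,k+1}=b_\iota+w_\iota$. Each set $\mathcal N(j',s)$ omits fewer than $m/4$ agents, so it contains one of the agents counted in (6). Hence $e(i,c_{i,k})\prec e(j',s)$. Thus $[j',s]$ and all later states of $j'$ know $\iota$.

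(b) We first show that, for all integers $s\ge0$ and $\tau\ge1$,

$$\#\{i:\ i\text{ has no report stage in }(s,s+\tau+1]\}\le\frac m{2\tau^2}.\tag{16}$$

By (5), fewer than $m^2/(4\tau^2)$ pairs $(i,j')$ satisfy $e(i,s)\not\prec e(j',s+\tau)$. So at most $m/(2\tau^2)$ agents $i$ are the first member of $m/2$ or more such pairs.

Take any other agent $i$. More than $3m/4-m/2=m/4$ members $j'$ of $\mathcal N(i,s+\tau+1)$ satisfy $e(i,s)\prec e(j',s+\tau)$. If $i$ has no report stage in $(s,s+\tau]$, then test (6) succeeds at stage $s+\tau+1$. This proves (16).

For $\tau=\lceil\sqrt m\rceil$ there are no exceptional agents. Consecutive report stages therefore differ by at most $\lceil\sqrt m\rceil+1$, which gives (b).

(c) An agent contributes at most two of the counted increments. Indeed, if three of its bases lie in $I$, the first of these increments has span less than $l$. For $l\le15$, the claim follows from $2m\le450m/l^2$.

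Let $l\ge16$ and $\lambda=\lfloor l/4\rfloor$. Then $\lambda\ge l/5$ and $\lambda-1\ge3l/20$. The span of a counted increment consists of two gaps between report stages. One of them has length at least $l/2\ge2\lambda$ and starts at some $b'\in[\min I,\min I+3l/2)$.

Let $s$ be the least multiple of $\lambda$ with $s\ge b'$. The agent has no report stage in $(s,s+\lambda]$, and there are at most nine possible values of $s$. By (16) with $\tau=\lambda-1$, the number of counted increments is at most

$$2\cdot9\cdot\frac m{2(3l/20)^2}=\frac{400m}{l^2}.\qquad∎$$

### B. Proof of Proposition 4.1

Let $\beta_s=\max_{i,i'}\|h_s^{i,s}-h_s^{i',s}\|$. Define $\delta_0=0$ and $\delta_s=\delta_{s-1}/3+\beta_s$.

The uniform distributions on two subsets of $[m]$ with more than $3m/4$ members have total variation distance at most $1/3$. Step 1 therefore shrinks the diameter of each entry over the agents by a factor of at least three. By induction, for $r<s$ the entries $z_r^{i,s}$ have diameter at most $3^{r-s}\delta_r\le\delta_{s-1}/3$. Entries with $r\le0$ are zero. By (8) and $W\ge1$, the vectors $v^{i,s}$ have diameter at most $\delta_s$. Nonexpansiveness gives the same bound for $z_s^{i,s}$.

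It remains to bound $\beta_s$. As in (10), $h_s^{i,s}$ is an average over backward paths started at $[i,s]$. By (7), the coefficient of $\Delta_\iota/m$ in it lies in $[0,2a_s]$. This coefficient is zero if $s\le b_\iota$. By Lemma 4.1(a), it equals $a_s$ if $s>b_\iota+3w_\iota$.

Only the increments in $\mathcal A_s=\{\iota:b_\iota<s\le b_\iota+3w_\iota\}$ can thus cause disagreement. Consequently,

$$\beta_s^2\le\Big(\frac{2a_s}m\sum_{\iota\in\mathcal A_s}\|\Delta_\iota\|\Big)^2\le4a_s^2\Big(\frac1m\sum_{\iota\in\mathcal A_s}w_\iota\Big)\Big(\frac1m\sum_{\iota\in\mathcal A_s}\frac{\|\Delta_\iota\|^2}{w_\iota}\Big).$$

Members of $\mathcal A_s$ with $w_\iota\in[l,2l)$ have $b_\iota\in[s-6l,s)$. By Lemma 4.1(c), there are at most $6Km/l^2$ of them. Summing over $l=2,4,8,\dots$ gives $\frac1m\sum_{\mathcal A_s}w_\iota\le12K$.

Each $\iota$ belongs to $\mathcal A_s$ for at most $3w_\iota$ stages, and $a_s\le\bar a_\iota$ at these stages. Hence $\sum_s\beta_s^2\le144KQ$. Young's convolution inequality now gives

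$$\sum_s\delta_s^2\le\frac94\sum_s\beta_s^2\le324KQ.\qquad∎$$

### C. Proof of Proposition 4.2

*The proximal steps.* Write $v=v^{j_s,s}$, $z=z_s^{j_s,s}$ and $\bar v=\mathbb Ev$. Apply (2) with $u=x_*$, take expectations, and use the convexity of $\phi$:

$$a_s\big(\phi(\bar z_s)-\phi(x_*)\big)\le W\langle\bar v-\bar z_s,y_s\rangle+W\,\mathbb E\big[\langle v-\bar v,z-\bar z_s\rangle-\|z-\bar z_s\|^2\big].$$

The last term is at most $\frac W4\mathbb E\|v-\bar v\|^2\le\delta_s^2/2$. By (8) and (10),

$$W(\bar v-\bar z_s)=\sum_{l=1}^M\frac{\bar z_{s-l}-\bar z_s}{l^2}-a_s\nabla f(0)-\bar h_s.$$

For each $l$, since $\bar z_r=0$ for $r\le0$,

$$\begin{aligned}2\sum_{s=1}^S\langle\bar z_{s-l}-\bar z_s,y_s\rangle&=\sum_{s=1}^S\Big(\|\bar z_{s-l}-x_*\|^2-\|y_s\|^2-\|\bar z_s-\bar z_{s-l}\|^2\Big)\\&\le lR^2-\sum_{r=\max\{1,S-l+1\}}^S\|y_r\|^2-\sum_{r=1}^{S-l}\|y_{r+l}-y_r\|^2\\&=lR^2-\sum_{r\ge1}\|y_{r+l}-y_r\|^2.\end{aligned}$$

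Combine these bounds and use $A_S\hat x=\sum_sa_s\bar z_s$. This gives

$$A_S\big(\phi(\hat x)-\phi(x_*)\big)+\sum_{s=1}^S\langle a_s\nabla f(0)+\bar h_s,y_s\rangle\le\frac{H_MR^2}2-\frac{\mathcal E}2+\frac12\sum_s\delta_s^2.\tag{17}$$

*The local losses.* Fix an agent $i$. Let $0=c_0<\dots<c_{p-1}$ be its report stages below $S$, and put $c_p=S$. Set $x_k=x^{i,c_k}$ for $k<p$, and set $x_p=\hat x$. Write $g_k=\nabla f_i(x_k)$ and $\Delta_k=g_k-g_{k-1}$. These are the increment values used in Section IV-B. Define

$$\eta_k=A_{c_k}x_k-\sum_{r=1}^{c_k}a_r\bar z_r,\qquad\text{so that}\qquad\eta_0=\eta_p=0.$$

Let $b=c_{k-1}$ and $c=c_k$. Take inequality (1) at $(x,x')=(x_k,x_{k-1})$ with weight $A_b$. Add the inequality $f_i(x_k)-f_i(x_*)\le\langle g_k,x_k-x_*\rangle$ with weight $A_c-A_b$. The result is

$$\begin{aligned}&A_c\big(f_i(x_k)-f_i(x_*)\big)-A_b\big(f_i(x_{k-1})-f_i(x_*)\big)\\&\qquad\le\sum_{b<r\le c}a_r\langle g_k,y_r\rangle+\langle g_k,\eta_k-\eta_{k-1}\rangle-\frac{A_b}{2L}\|\Delta_k\|^2.\end{aligned}\tag{18}$$

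Summation by parts and Young's inequality give

$$\sum_{k=1}^p\langle g_k,\eta_k-\eta_{k-1}\rangle=-\sum_{k=2}^p\langle\Delta_k,\eta_{k-1}\rangle\le\sum_{k=2}^p\Big(\frac{A_{c_{k-1}}}{4L}\|\Delta_k\|^2+\frac{L\|\eta_{k-1}\|^2}{A_{c_{k-1}}}\Big).$$

Let $b=c_{k-1}\ge1$ and $r\le b$. By (10), $\bar z_r$ is a convex combination of the vectors $z_r^{i',b}$. Proposition 4.1 therefore gives

$$\|\eta_{k-1}\|\le a_b\sum_{r=1}^b3^{r-b}\delta_r.$$

Since $a_b^2/A_b\le2\gamma$, the convolution inequality yields

$$\sum_{k=2}^p\frac{L\|\eta_{k-1}\|^2}{A_{c_{k-1}}}\le\frac92\gamma L\sum_s\delta_s^2\le\frac12\sum_s\delta_s^2.$$

For $c_{k-1}<r\le c_k$, the vector $g_k$ equals $\nabla f_i(0)$ plus the values of all increments of agent $i$ with base below $r$. Summing (18) over $k$ and averaging over $i$ thus gives

$$A_S\big(f(\hat x)-f(x_*)\big)\le\sum_{r=1}^S\langle a_r\nabla f(0)+\bar h_r,y_r\rangle+\mathcal D-\frac P{4L}+\frac12\sum_s\delta_s^2.$$

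Adding (17) completes the proof. ∎

### D. Proof of Proposition 4.3

We need two lemmas. The random ordering in the first is the record-counting idea behind Cohen's least-element lists [18].

**Lemma 7.1.** *Let $C'\subseteq C$ be cuts. Suppose that, for each $e\in C$, the events in $\mathcal C(e)\setminus C'$ belong to at most $m/2$ agents. Then*

$$\operatorname{cost}(C)\le\operatorname{cost}(C')+6H_m+4.$$

*Proof.* Put $Y=C\setminus C'$. Let $U_i$ be the set of $e\in Y$ such that $e'\preceq e$ for some event $e'\in Y$ of agent $i$. Say that a set *meets* an agent if it contains one of that agent's events.

The events of a given agent in $U_i$ form a final segment of its events in $Y$. Applying the hypothesis to its last event in $Y$ shows that at most $m/2$ of the sets $U_i$ meet it. By double counting, the set

$$\Sigma=\{i:U_i\text{ meets at most }3m/4\text{ agents}\}$$

has at least $m/3$ members.

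Order $\Sigma$ uniformly at random as $i_1,i_2,\dots$. Put $V_k=U_{i_k}\setminus\bigcup_{k'<k}U_{i_{k'}}$, and let $d_k\le3m/4$ be the number of agents that $V_k$ meets. For $V_k$ to meet a given agent, the $k$th final segment must be strictly the longest of the first $k$. This has probability at most $1/k$. We can therefore fix an order with $\sum_kd_k\le mH_m$.

Greedily divide the indices into consecutive groups, each with $\sum d_k\le3m/4$. Two successive groups have total greater than $3m/4$, so there are at most $\frac83H_m+1$ groups.

Remove the sets $V_k$ from $C$ one group at a time. Each $U_i$ is closed under successors in $C$, so every removal leaves a cut. Each removed set avoids at least $m/4$ agents and costs at most $2$ in (13). The remaining part of $Y$ avoids $\Sigma$ and costs at most $\sqrt3$. The total is at most $\frac{16}3H_m+2+\sqrt3\le6H_m+4$. ∎

**Lemma 7.2.** *Every nonempty cut $C$ contains an event $e$ with*

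$$\operatorname{cost}(C)\le\operatorname{cost}(\mathcal C(e))+12H_m+10.$$

*Proof.* Let $Z_0=\emptyset$. Let $Z_{k+1}$ be the set of $e\in C$ for which $\mathcal C(e)\setminus Z_k$ meets at most $m/2$ agents. These sets are increasing cuts. Since $m\ge2$, every minimal element of $C\setminus Z_k$ lies in $Z_{k+1}$. Hence there is a first $p\ge1$ with $Z_p=C$.

Lemma 7.1 applies to each pair $Z_k\subseteq Z_{k+1}$. This settles the case $p=1$.

For $p\ge2$, choose $e\in C\setminus Z_{p-1}$. More than $m/2$ agents have an event in $\mathcal C(e)\setminus Z_{p-2}$. All events of such an agent in $Z_{p-2}$ are earlier than that event, so they lie in $\mathcal C(e)$. Thus $Z_{p-2}\setminus\mathcal C(e)$ avoids these agents. By (13) and monotonicity,

$$\operatorname{cost}(Z_{p-2})\le\operatorname{cost}(\mathcal C(e))+\sqrt2.$$

Two applications of Lemma 7.1 finish the proof. ∎

**Proof of Proposition 4.3.** We show by induction on $s=\nu(e)$ that $\operatorname{cost}(\mathcal C(e))\le(12H_m+14)s$. This suffices because $H_m\ge3/2$.

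If $s=0$, then $\mathcal C(e)$ avoids some agent, so its cost is zero.

Let $s\ge1$. Condition (4) fails for $s+1$. So there are $\tau\ge1$ and a set $J$ of at least $m/(4\tau^2)$ agents with $\nu_i(e)\le s-\tau$ for $i\in J$. All $\nu_i(e)$ are nonnegative, so $\tau\le s$. Consequently,

$$C=\{e'\prec e:\nu(e')\le s-\tau\}$$

is a nonempty cut.

Removing the single event $e$ from $\mathcal C(e)$ costs at most $\sqrt2$ in (13). The rest of $\mathcal C(e)\setminus C$ avoids $J$ and costs at most $2\tau$. Apply Lemma 7.2 to $C$, and apply the induction hypothesis to the event it provides. This gives

$$\operatorname{cost}(\mathcal C(e))\le\sqrt2+2\tau+12H_m+10+(12H_m+14)(s-\tau)\le(12H_m+14)s.\qquad∎$$

### E. Proof of Corollary 5.2

*Upper bound.* Choose $j$ with $\frac1m\sum_i\operatorname{dist}(i,j)^2\le D_2^2$. Its delays satisfy $\alpha_i(t)\le\max\{1,2\operatorname{dist}(i,j)\}$. Since $D_2^2\ge1/2$, Corollary 5.1 applies with $t_0=D$ and $\bar\alpha^2=6D_2^2$. Another $D$ rounds deliver the result to all agents.

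*Lower bound.* Let $V(t)=\max_j\nu(j,t)$. Let $r_0\ge1$ be the least radius of a ball $U$ containing more than $3m/4$ agents. For $r\ge1$, let $p_r$ be the fraction of agents at distance at least $r$ from $U$. Put

$$\mu=\max\Big\{r_0,\ \max_{r\ge1}r\sqrt{p_r}\Big\}\le D.$$

We have $\frac1m\sum_i\operatorname{dist}(i,U)^2=\sum_{r=1}^m(2r-1)p_r\le2\mu^2H_m$. The triangle inequality then gives

$$D_2\le2r_0+2\mu\sqrt{2H_m}\le5\mu\sqrt{H_m}.\tag{19}$$

An event with clock $s\ge1$ is preceded by events with clock at least $s-1$ at more than $3m/4$ agents. One of these agents is at distance at least $r_0$. By induction, $V(t)\le t/r_0$.

Now let $p_r>0$ and $\tau=\lceil1/(2\sqrt{p_r})\rceil$, so that $\tau+1\le2/\sqrt{p_r}$. An event with clock $s\ge2$ is preceded by an event of an agent in $U$ with clock at least $s-1$. By (4), that event is preceded by one with clock at least $s-1-\tau$, at distance at least $r$ from $U$. Hence $V(t)\ge2$ implies $t>r$ and $V(t)\le V(t-r)+\tau+1$. By induction, $V(t)\le1+2t/(r\sqrt{p_r})$.

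Together these bounds give $V(t)\le1+2t/\mu$.

Since $\varepsilon<LR^2/48$, Theorem 3.2 forces every clock to be positive at time $T_\varepsilon$. Thus $T_\varepsilon\ge D\ge\mu$, and $V(T_\varepsilon)\le3T_\varepsilon/\mu$. Theorem 3.2 and (19) now yield

$$\sqrt{\frac{LR^2}{48\varepsilon}}\le22H_mV(T_\varepsilon)\le\frac{330H_m^{3/2}\,T_\varepsilon}{D_2}.$$

Combining this with $T_\varepsilon\ge D$ proves the claim. ∎
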